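# Minimax Regret for Repeated Smooth Densities with Small Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a new density from $N$ observations when $n$ related subpopulations, with $m$ observations each, are available for training. The densities are drawn independently from an unknown population on a Hölder ball of order $s>1/2$, and are bounded away from zero and infinity. The regret of an estimator is its excess Kullback–Leibler risk over the Bayes estimator that knows the population. For $m$ up to a small multiple of $\sqrt N$ and every $n\ge2$, we determine the minimax regret up to constant factors. In this range, for Lipschitz densities, the regret is negligible relative to the single-sample rate $N^{-2/3}$ if and only if $m\gg N^{5/12}$ and $\log n\gg N^{5/12}\log N$. If the size of the new sample is spread uniformly over $(N/2,N]$, the exponent $5/12$ drops to $1/3$. For Lipschitz densities and unlimited $n$, the largest regret over all $N$ has exact order $m^{-8/5}$, whereas the training error in the bound of Qiu, Dai and Zhu (2020) is at least of order $m^{-2/3}$. The results describe statistical limits, and the estimator attaining them is not computationally practical.

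## 1 Introduction

Samples from many related subpopulations can improve the density estimate in any one of them. When the densities are modeled as independent draws from a population, the best possible estimate is the posterior mean under that population. The population is unknown, and it is seen only through finite training samples. We ask how large these samples must be before an estimator can compete with the posterior mean.

Random densities have mostly been analyzed by functional principal components (Kneip and Utikal 2001; Petersen and Müller 2016). Qiu, Dai and Zhu (2020) learn an exponential family from the training samples and fit the new sample within it. They also propose two shrinkage estimators that use the distribution of the component scores. For densities with bounded derivatives and a kernel pre-smoother, their Theorem 5.1 bounds the Kullback–Leibler (KL) loss of the unshrunk $K$-component fit by
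$$
O_p\Big\{\Big(\frac1n+m^{-2/3}\Big)\Big(K+\sum_{k\le K}\delta_k^{-1}\Big)^2+\sum_{k>K}\lambda_k+\frac KN\Big\},\tag{1.1}
$$
under spectral and growth conditions. Here $\lambda_k$ and $\delta_k$ are the eigenvalues and eigengaps of the centered log-densities. The last two terms would be present even with a known population, and the first is the cost of training. The strongest bound of this form has the Bayes risk in place of the last two terms. We determine what the training cost must then be.

The obstacle is that samples of size $m$ reveal only $m$ moments of the population, as Robbins (1956) noted for binomial data. Recovery of the mixing distribution has been studied for binomial data by Tian et al. (2017), Vinayak et al. (2019) and Lee and Kennedy (2026), and on finite alphabets by Li et al. (2015). Closest to our question, Bergenstråhle et al. (2026) show that $m$ exact moments asymptotically determine the information in a sample of size $N$. Their conditions are $N\le cm$ with $c<1$ for bounded densities, and $N\log N=o(m^2)$ on a fixed finite alphabet. We are not aware of earlier regret rates in terms of $(n,m,N)$ over a nonparametric class.

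To see where the exponent $5/12$ comes from, consider Lipschitz densities and split the domain in two. On the left half, the heights of $k\asymp N/m^2$ bumps can encode a label of about $k$ bits, which $N$ observations reveal and $m$ observations do not. On the right half, place $d\asymp N^{1/3}$ bumps whose signs are chosen from a long list. An oracle that knows how labels correspond to list entries can shorten the list by a factor $e^{k}$. The signs can be recovered when the logarithm of the list length is below the information in the sample, and that information fluctuates on the scale $\sqrt d$. The label is therefore decisive with probability about $\min(1,k/\sqrt d)$, and $k=\sqrt d$ corresponds to $m=N^{5/12}$. The list length has to be tuned to $N$, so heterogeneity in the size of the new sample reduces the worst-case regret.

We prove that this construction is extremal up to constants. The lower bound uses random coding and the second-order behavior of the information density (Polyanskiy et al. 2010). The labels come from the theorem of Tverberg (1966), which Knill et al. (2000) used in a similar way to build quantum codes. The upper bound uses polynomial approximation (see Wu and Yang 2020) and the chain rule for predictive risk (Yang and Barron 1999). It also needs an inequality between regret and the discrepancy of marginal laws. For normal means such inequalities lose logarithmic factors (Jiang and Zhang 2009; Chen and Wu 2026). Ours loses a factor $\sqrt d$, and its proof borrows the shuffling procedure for sample amplification of Axelrod et al. (2020, 2022).

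Section 2 describes the model and the estimator. Section 3 states the results. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 2 Models and Methods

### 2.1 Data Setup and Regret

Fix $s>1/2$ and $M>1$, and put $s_0=\lceil s\rceil-1$. We work with the following family.

**(A1)** $\mathcal P$ consists of all densities $p$ on $[0,1]$ with $1/M\le p\le M$ and $|p^{(s_0)}(x)-p^{(s_0)}(y)|\le M|x-y|^{s-s_0}$.

For $s=1$ this is condition (A1) of Qiu et al. (2020), except that they require a continuous derivative. Our lower bounds use infinitely differentiable densities, so the results hold for both versions. Constants $c,C$, and those implied by $\asymp$, depend only on $(s,M)$.

Let $p_0,p_1,\dots,p_n$ be independent draws from a population $\Pi$, which is an arbitrary probability measure on $\mathcal P$. We observe a training sample $X_{i1},\dots,X_{im}$ from each of $p_1,\dots,p_n$, and a testing sample $X_1,\dots,X_t$ from $p_0$. The marginal density of $t$ observations from one subpopulation, and the Bayes estimate of $p_0$, are
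$$
q_t^\Pi=\int p^{\otimes t}\,d\Pi(p),\qquad p_t^\Pi(x)=\frac{q_{t+1}^\Pi(X_1,\dots,X_t,x)}{q_t^\Pi(X_1,\dots,X_t)}.
$$
We write $q_t^\Pi(A)$ for $\int_Aq_t^\Pi$, and $D$ for the KL divergence. The regret of a density estimate $\hat p$ is
$$
\mathrm{Reg}_t(\hat p,\Pi)=E\,D(p_0\|\hat p)-E\,D(p_0\|p_t^\Pi)=E\,D(p_t^\Pi\|\hat p).\tag{2.1}
$$
To allow heterogeneous testing sizes, we average over $H$ consecutive values of $t$ and define
$$
\mathcal R(n,m,N,H)=\inf_{(\hat p_t)}\ \sup_\Pi\ \frac1H\sum_{t=N-H+1}^N\mathrm{Reg}_t(\hat p_t,\Pi).
$$
A testing sample of fixed size $N$ corresponds to $H=1$. Throughout, let
$$
d=N^{1/(2s+1)},\qquad J=\lfloor\log_2d\rfloor,\qquad \mu(k)=\sqrt N\,k^{1/2-s}.
$$
Thus $d/N=N^{-2s/(2s+1)}$ is the usual minimax risk without training, and $\mu(d)=d$.

### 2.2 Proposed Estimator

#### 2.2.1 Fitting the Population

For an integer $m'\le m$, let $\hat\Pi$ minimize, to within $1/n$, the least squares criterion
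$$
\|q_{m'}^{\Pi}\|_2^2-\frac2n\sum_{i=1}^nq_{m'}^\Pi(X_{i1},\dots,X_{im'}).\tag{2.2}
$$
Searching over a countable dense set of populations makes $\hat\Pi$ measurable.

#### 2.2.2 Blurring the Coarse Coefficients

Training does not resolve the fine detail in the distribution of the coarse coefficients, so we blur them.

Let $V_0$ be the constants. For $j\ge1$, let $V_j$ be the piecewise polynomials of degree at most $s_0$ on dyadic intervals of length $2^{-j}$. Let $P_j$ be the orthogonal projection onto $V_j$. These projections are uniformly bounded on $L^1$ and $L^\infty$. Take a localized orthonormal basis $\{e_{jl}:l\le d_j\}$ of $V_j\ominus V_{j-1}$ (Alpert 1993), so that $d_j\le C2^j$ and $\sum_l|e_{jl}|\le C2^{j/2}$. By Taylor's theorem, every $p\in\mathcal P$ satisfies
$$
\|p-P_jp\|_\infty\le C2^{-js},\qquad|\langle p,e_{jl}\rangle|\le a_j:=C_02^{-j(s+1/2)}.
$$
Define $\phi_{jl}\in[0,\pi]$ by $\langle p,e_{jl}\rangle=a_j\cos\phi_{jl}$.

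Fix $b\le J$ and put $T=\lceil2^{(J-b)(s+1/2)}\rceil$. Draw independent $\xi_{jl}$ from the Fejér density $(2\pi)^{-1}\sum_{|\nu|<T}(1-|\nu|/T)e^{i\nu\xi}$ on $[-\pi,\pi]$. With $\omega=\phi+\xi$, set
$$
g_\omega=1+\sum_{j\le b}\sum_la_j\cos(\omega_{jl})e_{jl},\qquad\tilde p=g_\omega+p-P_bp,\tag{2.3}
$$
where $g_\omega$ is replaced by $1$ if its infimum is below $1/(2M)$. Then $\tilde p$ is a density once $b$ exceeds a constant. Write $\Pi_b$ for the law of $\tilde p$ when $p\sim\Pi$.

#### 2.2.3 Fitting a New Density

For a starting level $b_*\le J$, let $\bar\Pi$ be the mixture of $\hat\Pi_{b_*},\dots,\hat\Pi_J$ with weights proportional to $2^{-b}$. The proposed estimate is $p_t^{\bar\Pi}$. Appendix B.5 specifies $m'$ and $b_*$. When the training data are too few to help, we use an ordinary projection estimate instead.

## 3 Theoretical Results

### 3.1 The Minimax Regret

For $m\le\sqrt N/e$ and $n\ge2$, define the effective training size $m_n$ and the quantity $B$ by
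$$
m_n=\max\{x\in(0,m]:\ x\log(N/x^2)\le\log n\},\qquad B=(N/m_n^2)^{1/(2s-1)}.\tag{3.1}
$$
The function $x\log(N/x^2)$ is increasing on $(0,\sqrt N/e]$. Hence $m_n=m$ for large $n$. If $\log n\le N^{1/2-\epsilon}$ for a fixed $\epsilon>0$, then $m_n$ has order $\min(m,\log n/\log N)$. Note that $\mu(B)=m_n$.

**Theorem 3.1.** *Under (A1), there is $c_0=c_0(s,M)\in(0,1/e]$ such that, for all $n\ge2$, $1\le m\le c_0\sqrt N$ and $1\le H\le N/2$,*
$$
\mathcal R(n,m,N,H)\asymp\min\Big\{\frac dN,\ \frac{B}{H+N/\sqrt d}\Big\}.
$$
*In particular, for $s=1$,*
$$
\mathcal R(n,m,N,H)\asymp\min\Big\{N^{-2/3},\ \frac{N}{m_n^2\,(H+N^{5/6})}\Big\}.
$$

*Proof.* See Appendices A.3 and B.5. ∎

The quantity $B$ measures the information about the population that a testing sample can use and the training samples cannot supply. Its cost can be concentrated on a range of $N/\sqrt d$ testing sizes, but not on a shorter range. With unequal training sizes, the upper bound holds when all are at least $m$, and the lower bound when all are at most $m$.

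**Corollary 3.1.** *Under (A1), let $N\to\infty$ with $m\le c_0\sqrt N$ and $n\ge2$. Put*
$$
\gamma=\frac{2s+3}{8s+4}\quad\text{if }H=1,\qquad\gamma=\frac1{2s+1}\quad\text{if }H=\lfloor N/2\rfloor.
$$
*Then $\mathcal R(n,m,N,H)=o(N^{-2s/(2s+1)})$ if and only if $m/N^\gamma\to\infty$ and $\log n/(N^\gamma\log N)\to\infty$.*

*Proof.* By Theorem 3.1, the condition is $B=o(\sqrt d)$ in the first case and $B=o(d)$ in the second. In both cases this means $m_n/N^\gamma\to\infty$. Since $\gamma<1/2$, the claim follows from (3.1). ∎

### 3.2 The Optimal Training Error as $n$ Diverges

Beyond $m\asymp\sqrt N$, the limiting regret falls off rapidly. The limit in $n$ exists by monotonicity.

**Proposition 3.1.** *Under (A1), for all $m,N\ge1$,*
$$
\lim_{n\to\infty}\mathcal R(n,m,N,1)\le Ce^{-cm^2/N}.
$$

*Proof.* See Appendix B.6. ∎

**Corollary 3.2.** *Under (A1) with $s=1$,*
$$
\sup_{N\ge1}\ \lim_{n\to\infty}\mathcal R(n,m,N,1)\asymp m^{-8/5}.
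$$

*Proof.* For $m\le c_0\sqrt N$, the limit has order $\min(N^{-2/3},N^{1/6}m^{-2})$. This is at most $m^{-8/5}$, and it has that order at $N=\lceil c_0^{-2}m^{12/5}\rceil$. For $m>c_0\sqrt N$, discarding training observations gives the bound $CN^{-5/6}$, which suffices if $N\ge m^{48/25}$. Otherwise Proposition 3.1 gives $C\exp(-cm^{2/25})$. ∎

Thus, with enough training subpopulations, the expected loss can be bounded by the Bayes risk plus $Cm^{-8/5}$, without any spectral condition. No estimator improves the exponent $8/5$ uniformly in $\Pi$ and $N$.

### 3.3 Completely Observed Training Densities

The bound (1.1) is polynomial in $n$ and is attained by a practical method. The next result shows that a polynomial dependence on $n$ is impossible against the Bayes benchmark, however large the training samples are.

**Proposition 3.2.** *Under (A1), if $N\ge C$, $H\le N/2$ and $\log n\le cd$, then $\mathcal R(n,m,N,H)\asymp d/N$ for every $m$. The same holds if $p_1,\dots,p_n$ are completely observed.*

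*Proof.* See Appendix A.4. ∎

For $m>c_0\sqrt N$ and larger $n$, we do not determine the exact order of the regret.

## Appendix A: Proofs of the Lower Bounds

Since $1\le m\le c_0\sqrt N$ in Theorem 3.1, decreasing $c_0$ makes both $N$ and $B$ as large as needed. In both appendices, $c_0$ is chosen last.

### A.1 Labels with Matching Moments

**Lemma A.1.** *Let $k,r\ge1$ be integers and $\epsilon=k/\{20(r+k)\}$. There are laws $G_y$ on $[-1,1]^k$, indexed by $y\in\mathbb Z/3^k\mathbb Z$, that share all moments of degree at most $r$. Their supports are disjoint subsets of a finite set that is $\epsilon\sqrt k$-separated in Euclidean distance.*

*Proof.* A ball of radius $\epsilon\sqrt k$ has volume at most $(\epsilon\sqrt{2\pi e})^k$. A maximal separated subset of the cube therefore has at least
$$
\Big(\frac2{\epsilon\sqrt{2\pi e}}\Big)^k\ge\Big(\frac{3e(r+k)}k\Big)^k\ge3^k\binom{r+k}k
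$$
points. Map each point to the vector of its $v=\binom{r+k}k-1$ nonconstant monomials of degree at most $r$. Tverberg's theorem states that any $(L-1)(v+1)+1$ points of $\mathbb R^v$ can be partitioned into $L$ parts whose convex hulls have a common point. Take $L=3^k$. The convex combinations representing the common point are the required laws. ∎

### A.2 The Densities and Their Information

Let $\psi$ be infinitely differentiable and supported in $(0,1)$, with $\psi(1-x)=-\psi(x)$ and $\|\psi\|_2=1$. For $k\le2^J$, put
$$
\zeta_i(x)=ak^{-s}\psi(2kx-i+1),\quad i\le k,\qquad\eta_i(x)=a2^{-Js}\psi\{2^J(2x-1)-i+1\},\quad i\le2^J.
$$
These functions have disjoint supports, with the $\zeta_i$ in $[0,1/2]$ and the $\eta_i$ in $[1/2,1]$. For $u\in[-1,1]^k$ and $w\in\{\pm1\}^{2^J}$, define
$$
p_{u,w}=1+\sum_iu_i\zeta_i+\sum_iw_i\eta_i=\Big(1+\sum_iu_i\zeta_i\Big)\Big(1+\sum_iw_i\eta_i\Big).\tag{A.1}
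$$
Fix $a\le1$ so small that all $p_{u,w}$ lie in $\mathcal P$ and take values in $[1/2,2]$, and that $N\|\eta_1\|_2^2\le1/50$. Note that $N\|\eta_1\|_2^2\ge a^2/2$.

In the *reference model*, $Y$ is uniform on $\mathbb Z/3^k\mathbb Z$, $U\sim G_Y$, and $W$ is an independent uniform sign vector. The sample $X=(X_1,\dots,X_t)$ is drawn from $p_{U,W}$. Put
$$
\Lambda_w=\prod_{j\le t}\Big\{1+\sum_iw_i\eta_i(X_j)\Big\},\qquad\iota=\log(\Lambda_W/\bar\Lambda),\qquad I_t=E\iota,
$$
where $\bar\Lambda$ is the average of $\Lambda_w$ over all sign vectors. By the factorization (A.1), the posterior of $W$ is proportional to $\Lambda_w$.

**Lemma A.2.** *For $N/2\le t\le N$,*
$$
cd\le I_t\le2^J/50,\qquad0\le I_N-I_t\le(N-t)d/N,\qquad\operatorname{var}(\iota)\le Cd.
$$

*Proof.* Observations in $[0,1/2]$ do not enter $\iota$, and that half always has mass $1/2$. We may therefore take $U=0$. Then $I_t$ is the mutual information between $W$ and $X$. Each observation adds at most $E\,D(p_{0,W}\|1)\le2^J\|\eta_1\|_2^2$. This gives the upper bound on $I_t$ and the bounds on $I_N-I_t$.

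Let $S_i=\sum_j\eta_i(X_j)$ and $v=t\|\eta_1\|_2^2$. Then $EW_iS_i=v$ and $ES_i^2\le3v$. The variational formula for the divergence of the posterior from the uniform law gives
$$
I_t\ge\sum_iE\{W_iS_i/3-\log\cosh(S_i/3)\}\ge2^Jv/6\ge cd.
$$

Reflecting individual bumps shows that the law of $\iota$ given $W$ does not depend on $W$. Changing one observation changes $\iota$ by at most $C2^{-Js}$. The Efron–Stein inequality now gives $\operatorname{var}(\iota)\le CN2^{-2Js}\le Cd$. ∎

### A.3 The Lower Bound in Theorem 3.1

**Choice of the labels.** Put $B_0=\min(B,d)$, so that $\mu(B_0)=\max(m_n,d)$. Apply Lemma A.1 with
$$
k=\lfloor c_1B_0\rfloor,\qquad r=\lfloor c_2\mu(k)\rfloor.
$$
The statistic $\hat U_i=\sum_j\zeta_i(X_j)/(t\|\zeta_i\|_2^2)$ is conditionally unbiased for $U_i$, with variance at most $Ck^{2s+1}/N$. Let $\hat Y$ be the label of the support point nearest to $\hat U$. By Markov's inequality and $k/\mu(k)=(k/d)^{s+1/2}\le c_1$,
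$$
P(\hat Y\ne Y)\le\frac{Ck^{2s+1}}{N\epsilon^2}\le\frac{C(r+k)^2}{\mu(k)^2}\le C(c_1+c_2)^2.
$$
Choose $c_2$ so that this is at most $0.05$ whenever $c_1\le c_2$. Since $\mu(k)\ge c_1^{1/2-s}\mu(B_0)$, we can then take $c_1$ small enough that
$$
r\ge16s\,\mu(B_0).\tag{A.2}
$$
Let $\pi_y=P(Y=y\mid X)$ in the reference model. Since $E(1-\pi_{\hat Y})\le0.05$, we have $P(\pi_Y<1/2)\le0.15$.

**A good event.** Let $\tau$ be the posterior mass of $\{w:\Lambda_w\le\Lambda_W\}$. Given $X$, the vector $W$ is a draw from the posterior, so $P(\tau\ge1/2)\ge1/2$. Put $\Delta=C(\sqrt d+Hd/N)$ with $C$ large, and decrease $c_1$ if necessary. By Lemma A.2 and Chebyshev's inequality, for each $t\in(N-H,N]$ the event
$$
\mathcal E=\{\pi_Y\ge1/2,\ \ \tau\ge1/2,\ \ |\iota-I_N|\le\Delta,\ \ k\le\iota\le2^J/40\}
$$
has probability at least $1/4$.

**A random population.** Draw $\rho$ uniformly from the nonnegative integers within $\Delta+k$ of $I_N$, and put $R=\lceil e^\rho\rceil$. Draw a codebook $\mathcal C$ of independent uniform sign vectors $w(z,i)$, for $z\in\mathbb Z/3^k\mathbb Z$ and $i\le R$. Draw an independent uniform shift $\sigma\in\mathbb Z/3^k\mathbb Z$.

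Let $\Pi_{\mathcal C,\sigma}$ be the law of $p_{U,W}$ obtained by choosing $(z,i)$ uniformly and setting
$$
W=w(z,i),\qquad Y=z+\sigma,\qquad U\sim G_Y.
$$
This construction does not depend on $t$. It therefore suffices to bound the regret from below for each $t\in(N-H,N]$, on average over $(\mathcal C,\sigma)$.

**The training data do not reveal the shift.** Write $p_{U,W}=1+h$. By Lemma A.1, $Eh^{\otimes v}$ does not depend on $\sigma$ for $v\le r$. If $m_n=m$, then $r\ge m$ by (A.2), and the law of the training data does not depend on $\sigma$.

Suppose instead that $m_n<m$. Then (3.1), (A.2) and $\log k\ge\frac12\log B_0$ give
$$
\log n=m_n\log(N/m_n^2)\le(2s-1)\mu(B_0)\log B_0\le\tfrac14r\log k.
$$
Since $\int h=0$, the degree-$v$ term of $(1+h)^{\otimes m}$ has squared $L^2$ norm $\binom mv\|h\|_2^{2v}$. Moreover $\|h\|_2^2\le k^{-2s}$, so $em\|h\|_2^2/r\le1/k$ when $c_0$ is small. The laws of one training sample under two shifts thus differ in $L^1$ by at most $2\sum_{v>r}k^{-v/2}\le2k^{-r/2}$. For all $n$ samples, the distance is at most $2k^{-r/4}\le2e^{-d}$.

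For densities $f\le2$ and $g$, comparison with the Hellinger distance gives
$$
D(f\|g)\ge\|f-\min(g,2)\|_2^2/8.\tag{A.3}
$$
The right side is bounded. At a cost of $Ce^{-d}$, we may therefore replace the training data by data generated with shift $0$. Given $\mathcal C$, these are independent of $(\sigma,p_0,X)$. Conditional expectation minimizes squared error, so (2.1) yields
$$
E\,\mathrm{Reg}_t(\hat p_t,\Pi_{\mathcal C,\sigma})\ge\frac{\|\eta_1\|_2^2}8\,E\big\|E(W\mid X,\mathcal C,\sigma)-E(W\mid X,\mathcal C)\big\|^2-Ce^{-d}.\tag{A.4}
$$

**The shift changes the posterior mean.** Averaged over the population, $(Y,U,W,X)$ follows the reference model and is independent of $\rho$. Given these variables, $\rho$, $\sigma$ and the true index, the other codewords are independent and uniform.

The posterior weight of an index $(z,i)$ is proportional to $\pi_{z+\sigma}\Lambda_{w(z,i)}$ when $\sigma$ is known. It is proportional to $\Lambda_{w(z,i)}$ when $\sigma$ is unknown. For a large constant $\Gamma$, consider the event
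$$
\mathcal E\cap\{\iota-k+\Gamma\le\rho\le\iota-\Gamma\}.\tag{A.5}
$$
For large $k$, each outcome in $\mathcal E$ admits at least $k/2$ such values of $\rho$. Hence (A.5) has probability at least $ck/(\Delta+k)$. On this event, the following hold with respect to the other codewords.

1. With $\sigma$ known, the posterior odds against the true index have mean at most $Re^{-\iota}/\pi_Y\le4e^{-\Gamma}$.

2. With $\sigma$ unknown, the odds are at least the sum of $3^kR-1$ independent variables $(\Lambda_w/\Lambda_W)1\{\Lambda_w\le\Lambda_W\}$. Each lies in $[0,1]$ and has mean $\tau e^{-\iota}$. The sum has mean at least $e^\Gamma/4$, and its variance is at most its mean.

3. By Hoeffding's inequality, the probability that another codeword has $\langle w,W\rangle>2^J/2$ is at most $3^kR\exp(-2^J/8)$. This is at most $\exp(-2^J/16)$ when $c_1$ is small.

Take $\Gamma$ large. With conditional probability at least $1/2$, the true index then has posterior mass at least $0.95$ with $\sigma$ known and at most $0.05$ with $\sigma$ unknown, and no codeword as in item 3 exists. In that case
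$$
\langle E(W\mid X,\mathcal C,\sigma),W\rangle\ge0.9\cdot2^J,\qquad\langle E(W\mid X,\mathcal C),W\rangle\le0.55\cdot2^J,
$$
so the two posterior means are at squared distance at least $2^J/9$. Substitution in (A.4) gives
$$
E\,\mathrm{Reg}_t\ge c\,\frac dN\,\frac k{\Delta+k}-Ce^{-d}\ge c\min\Big\{\frac dN,\frac B{H+N/\sqrt d}\Big\}.
$$
The exponential term is absorbed because the minimum is at least $c/N$. ∎

### A.4 Proof of Proposition 3.2

The upper bound is (B.6) below. By Lemma A.2, there is $c_3>0$ with $P(\iota\ge c_3d)\to1$, uniformly in $t\in[N/2,N]$. Let $\Pi$ be uniform on the densities $p_{0,w}$ given by $R=\lceil e^{c_3d/2}\rceil$ independent uniform codewords. Suppose that $n\le R/2$.

The Bayes odds against the true index have conditional mean at most $Re^{-\iota}$. Hence $E\|p_0-p_t^\Pi\|_2^2=o(d/N)$.

With probability at least $1/2$, the index of $p_0$ is not a training index. On this event, $W$ is uniform and independent of the training densities. In the reference model, the variational formula gives $E\|E(W\mid X)\|^2\le2I_t$. Every estimator therefore has squared $L^2$ risk at least $\frac12\|\eta_1\|_2^2(2^J-2I_t)\ge cd/N$. The triangle inequality and (A.3) complete the proof. ∎

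## Appendix B: Proofs of the Upper Bounds

### B.1 Accuracy of the Fitted Population

**Lemma B.1.** *The estimate (2.2) satisfies $E\|q_{m'}^{\hat\Pi}-q_{m'}^\Pi\|_1\le e^{Cm'}n^{-1/8}$.*

*Proof.* Let $\mathbb P_n$ and $\mathbb P$ be the empirical and true laws of $(X_{i1},\dots,X_{im'})$. Comparing the criterion at $\hat\Pi$ and $\Pi$ gives
$$
\|q_{m'}^{\hat\Pi}-q_{m'}^\Pi\|_2^2\le n^{-1}+4\sup_{p\in\mathcal P}|(\mathbb P_n-\mathbb P)p^{\otimes m'}|.
$$
The family $\mathcal P$ has a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-1/s}$ (Kolmogorov and Tikhomirov 1959). Take $\epsilon=n^{-1/4}$ and apply Hoeffding's maximal inequality on the net. The expected supremum is at most $Cm'M^{m'}n^{-1/4}$. ∎

### B.2 Polynomial Approximation

A *polynomial of degree at most $r$* is a functional $F(h)=\sum_{v\le r}\int\kappa_vh^{\otimes v}$ with bounded kernels $\kappa_v$. Its *size* $\|F\|$ is the infimum of $\sum_v\|\kappa_v\|_\infty$ over such representations. Size is submultiplicative, and substituting $h-P_jh$ for $h$ increases it by a factor of at most $C^r$. If $r\le m'$, then
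$$
|E_\Pi F(p)-E_{\Pi'}F(p)|\le\|F\|\,\|q_{m'}^\Pi-q_{m'}^{\Pi'}\|_1.\tag{B.1}
$$

We use boxes of the form $\{\sum_{j,l}h_{jl}e_{jl}:|h_{jl}|\le\alpha_j\}$.

- For $b\ge b_0$, the box $\mathcal H_b$ has $\alpha_j=0$ for $j\le b$ and $\alpha_j=2a_j$ otherwise.
- The box $\mathcal H_0$ has $\alpha_j=2\delta a_j$ for $j\le b_0$ and $\alpha_j=2a_j$ otherwise.

Fix constants $b_0\ge1$ and $\delta\in(0,1)$ so that every function in these boxes has supremum norm at most $1/(12M)$.

**Lemma B.2.** *Let $N\ge2$, let $b=0$ or $b\ge b_0$, and let $L\ge2^b$. Let $g\ge1/(2M)$ be a density and $A\subset[0,1]^{N+1}$ a Borel set. There is a polynomial $F$ such that*
$$
\sup_{h\in\mathcal H_b}\Big|F(h)-\int_A(g+h)^{\otimes(N+1)}\Big|\le e^{-L},
$$
$$
\deg F\le C(2^{-bs}\sqrt{NL}+L),\qquad\log\|F\|\le C\{(b+1)2^{-bs}\sqrt{NL}+(d+L)\log N\}.
$$

*Proof.* Put $L_j=2^j+L$, and let $J'$ be the least $j\ge b$ with $N2^{-2js}\le L_j$. Then $L_{J'}\le C(d+L)$. For $b<j\le J'$, put $T_j=\lceil(N2^{-2js}/L_j)^{1/2}\rceil$. By minimality of $J'$, the quantity being rounded is bounded below, so
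$$
T_jL_j\le C(N2^{-2js}L_j)^{1/2}\le C\,2^{-(j-b)(s-1/2)}\,2^{-bs}\sqrt{NL}.\tag{B.2}
$$
Write $h_{jl}=\alpha_j\cos\theta_{jl}$ for $b<j\le J'$, and let $h^\circ=h-P_{J'}h$. For fixed $h^\circ$, define
$$
\Phi(\theta,z)=\int_A\Big(g+\sum_{b<j\le J'}\sum_l\alpha_j\cos(\theta_{jl})e_{jl}+zh^\circ\Big)^{\otimes(N+1)}.
$$
This is a trigonometric polynomial in $\theta$ and a polynomial in $z$. We must approximate it for real $\theta$ and $z=1$. We call $z$ the variable of level $J'+1$.

*Growth.* Let $\mathcal S$ be a set of levels. Allow their variables to be complex, with $|\operatorname{Im}\theta_{jl}|\le1/T_j$ and $|z|\le e$. Keep the other angles real, and keep $z=1$ if $J'+1\notin\mathcal S$.

The function in parentheses is then $f_1+if_2$, where $f_1\ge1/(4M)$ and $\int f_1=1$. Orthogonality gives $N\|f_2\|_2^2\le C\sum_{j\in\mathcal S}L_j$. Since $|f_1+if_2|\le f_1+f_2^2/(2f_1)$,
$$
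|\Phi|\le(1+2M\|f_2\|_2^2)^{N+1}\le\exp\Big(C\sum_{j\in\mathcal S}L_j\Big).\tag{B.3}
$$

*Truncation.* For integers $T\ge1$ and $\beta$, let $\Delta_\beta$ multiply the $\nu$th Fourier coefficient of a trigonometric polynomial $f$ by $(1-|\nu/T-\beta|)_+$. These operators sum to the identity. Each is convolution with a modulated Fejér kernel of $L^1$ norm one.

For $\beta\ge1$, the function $e^{-i(\beta-1)T\theta}\Delta_\beta f$ is a polynomial in $e^{i\theta}$. The maximum modulus principle, with the symmetric argument for $\beta\le-1$, gives
$$
\sup_{\theta\in\mathbb R}|\Delta_\beta f|\le e^{1-|\beta|}\sup_{|\operatorname{Im}\theta|\le1/T}|f|.
$$
The case $\beta=0$ is immediate.

At level $j\le J'$, take tensor products of these operators with $T=T_j$. Let $R_j$ be their sum over $\beta\in\mathbb Z^{d_j}$ with $\|\beta\|_1>\Gamma L_j$, where $\Gamma$ is a large constant. The corresponding factors sum to at most
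$$
\sum_{\|\beta\|_1>\Gamma L_j}e^{d_j-\|\beta\|_1}\le(5e)^{d_j}e^{-\Gamma L_j/2}.
$$
Let $R_{J'+1}$ retain the powers $z^v$ with $v>\Gamma L_{J'+1}$. Cauchy's estimate on $|z|=e$ bounds the result at $z=1$, with factor $2e^{-\Gamma L_{J'+1}}$.

Apply these estimates one variable at a time and use (B.3). For large $\Gamma$, real $\theta$ and $z=1$, we obtain $|(\prod_{j\in\mathcal S}R_j)\Phi|\le\prod_{j\in\mathcal S}e^{-2L_j}$. Let $F$ be the value of $\{\prod_j(\mathrm{Id}-R_j)\}\Phi$ at $z=1$. Expanding the product gives
$$
|F-\Phi|\le\prod_{j\ge1}(1+e^{-2L_j})-1\le e^{-L}.
$$

*Degree and size.* Both $\Phi$ and the multipliers defining $F$ are even in each angular coordinate. Hence $F$ is a sum of terms
$$
\prod_{j,l}\cos(\nu_{jl}\theta_{jl})\int\kappa_{\nu,v}\,(h^\circ)^{\otimes v},
$$
where $\sum_l|\nu_{jl}|\le r_j:=T_j(\Gamma L_j+d_j)$ and $v\le\Gamma L_{J'+1}$. Each cosine is a Chebyshev polynomial of degree $|\nu_{jl}|$ in $\langle h,e_{jl}\rangle/\alpha_j$. Also $L_{J'+1}$ is at most $4L$ if $J'=b$, and at most $2T_{J'}L_{J'}$ otherwise. The degree bound follows by summing (B.2), which is a geometric series because $s>1/2$.

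For real $\theta$ and $z=0$, the function in the definition of $\Phi$ is a density. Thus $\|\kappa_{\nu,v}\|_\infty\le\binom{N+1}v$. Each Chebyshev factor has size at most $(C2^{j(s+1)})^{|\nu_{jl}|}$, and level $j$ has at most $8^{r_j}$ frequency vectors. Therefore
$$
\log\|F\|\le C\sum_jjr_j+CL_{J'}\log N,
$$
and (B.2) gives the size bound. ∎

### B.3 The Effect of Blurring

**Lemma B.3.** *There are constants $C_1,C_2,C_3\ge1$ with the following property. Let $N$ be large and $b_0\le b\le J$. Suppose that populations $\Pi,\Pi'$ on $\mathcal P$ satisfy*
$$
\|q_{m'}^\Pi-q_{m'}^{\Pi'}\|_1\le\exp\{-C_3b\,\mu(2^b)\}\quad\text{for some }m'\ge C_2\mu(2^b).
$$
*Then, for all $t\le N+1$ and all Borel sets $A\subset[0,1]^t$,*
$$
q_t^\Pi(A)^2\le e^{C_12^b}q_t^{\Pi'_b}(A)+3e^{-2^b}.
$$

*Proof.* By marginalization, it suffices to take $t=N+1$.

Put $\varepsilon_j=2^{-(J-j)(s+1/2)}$, so that $a_j\varepsilon_j\asymp N^{-1/2}$. The Fejér density used in (2.3) is at least $c/\varepsilon_b$ on $[-\varepsilon_b,\varepsilon_b]$. The event that $|\xi_{jl}|\le\varepsilon_j$ for all $j\le b$ and all $l$ thus has probability at least
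$$
\prod_{j\le b}(c\varepsilon_j/\varepsilon_b)^{d_j}\ge\exp\Big\{-C\sum_{j\le b}2^j(1+b-j)\Big\}\ge e^{-C2^b}.
$$
On this event, blurring changes $P_bp$ by at most $C(2^b/N)^{1/2}$ in supremum norm. Hence $g_\omega$ is not replaced by $1$, and $\int p^2/\tilde p\le1+C2^b/N$. The Cauchy–Schwarz inequality gives $(\int_Ap^{\otimes t})^2\le e^{C2^b}\int_A\tilde p^{\otimes t}$. Averaging and using Jensen's inequality, we obtain a constant $C_1$ with
$$
q_t^\Pi(A)^2\le e^{C_12^b}q_t^{\Pi_b}(A).\tag{B.4}
$$

It remains to replace $\Pi_b$ by $\Pi'_b$. Giving the $\omega_{jl}$ independent random signs does not change $g_\omega$. The density of $\omega$ on the torus then becomes
$$
\chi_\omega(p)=\prod_{j\le b}\prod_l\frac1{2\pi}\sum_{|\nu|<T}\Big(1-\frac{|\nu|}T\Big)\cos(\nu\omega_{jl})\cos(\nu\phi_{jl}).
$$
This is a polynomial in $p$ that is nonnegative on $\mathcal P$. Its degree is at most $C2^bT\le C\mu(2^b)$, and its size is at most $\exp\{Cb\mu(2^b)\}$.

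Let $F_\omega$ be given by Lemma B.2 with $g=g_\omega$ and $L=(C_1+1)2^b$. Since $\mu(2^b)=d(d/2^b)^{s-1/2}$, we have
$$
2^b\le d\le\mu(2^b),\qquad d\log N\le Cb\mu(2^b).
$$
The polynomial $\chi_\omega(p)F_\omega(p-P_bp)$ therefore also has degree at most $C\mu(2^b)$ and size at most $\exp\{Cb\mu(2^b)\}$.

For large $C_2$, apply (B.1) to this polynomial for each $\omega$, and integrate the resulting bound. The approximation error contributes at most $e^{-L}$ under each population, because $\int\chi_\omega(p)\,d\omega=1$. The torus has volume at most $e^{C2^b}$. Hence, for large $C_3$,
$$
|q_t^{\Pi_b}(A)-q_t^{\Pi'_b}(A)|\le2e^{-L}+e^{Cb\mu(2^b)}\|q_{m'}^\Pi-q_{m'}^{\Pi'}\|_1\le3e^{-L}.
$$
Combining this with (B.4) proves the lemma. ∎

### B.4 Regret at a Prescribed Sample Size

Let $\mathcal P^+$ be the densities $f$ with $1/(4M)\le f\le C$ and $\|f-P_Jf\|_2\le C2^{-Js}$. For a suitable $C$, this family contains $\mathcal P$ and all blurred densities (2.3) with $b_0\le b\le J$.

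The space $V_J$ has a uniformly bounded orthonormal basis, given by products of Walsh functions with Legendre polynomials repeated on each cell. From at least $N/4$ observations of $f\in\mathcal P^+$, estimate the coefficients in this basis by sample means. Let $\check p$ be the $L^2$ projection of the resulting function onto the convex set of densities with values in $[1/(4M),C]$.

By Hoeffding's inequality, each coefficient error $Z$ satisfies $Ee^{cNZ^2}\le C$. Jensen's inequality over the $\dim V_J\asymp d$ coefficients gives
$$
E\exp(cN\|\check p-f\|_2^2/d)\le C.\tag{B.5}
$$
In particular $E\,D(f\|\check p)\le Cd/N$, so for $H\le N/2$,
$$
\mathcal R(n,m,N,H)\le Cd/N.\tag{B.6}
$$

**Lemma B.4.** *Let $\Pi,\bar\Pi$ be fixed populations on $\mathcal P^+$, and let $N/2\le t\le N$. Put $q=q_{t+1}^\Pi$, $\bar q=q_{t+1}^{\bar\Pi}$ and $\ell=\log(q/\bar q)$. Then*
$$
\mathrm{Reg}_t(p_t^{\bar\Pi},\Pi)\le C\,\frac{\sqrt d}N\,\big\{1+(E_q\ell^2)^{1/2}\big\}.
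$$

*Proof.* Put $D_t=D(q_t^\Pi\|q_t^{\bar\Pi})$. By the chain rule, the regret equals $D_{t+1}-D_t$.

We use the following Markov kernel from $t$ to $t+1$ observations, after Axelrod et al. (2022). Compute $\check p$ from the first $t_1=\lceil t/2\rceil$ observations. Draw a point from $\check p$, and insert it at a uniformly chosen position among the last $t_2=t+1-t_1$ positions. If the input has density $f^{\otimes t}$, the output has density $f^{\otimes(t+1)}(1+S_f)$, where
$$
S_f=\frac1{t_2}\sum_{j>t_1}\Big\{\frac{\check p(x_j)}{f(x_j)}-1\Big\}.
$$
Under $f^{\otimes(t+1)}$ and given $\check p$, the summands are independent, centered and bounded. Take $\lambda=c'N/\sqrt d$ with $c'$ small. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, together with (B.5), gives
$$
Ee^{\pm\lambda S_f}\le E\exp(C\lambda^2\|\check p-f\|_2^2/N)\le C.
$$
After mixing over $f$, the output densities under the two populations are $q(1+S)$ and $\bar q(1+\bar S)$. Here $S$ and $\bar S$ are the respective posterior means of $S_f$. By Jensen's inequality, $E_qe^{\pm\lambda S}\le C$ and $E_{\bar q}e^{\lambda\bar S}\le C$.

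Data processing, followed by the variational formula with test function $\ell$, yields
$$
D_t\ge\int q(1+S)\ell-\log\int\bar q(1+\bar S)e^\ell\ge D_{t+1}+E_q(S\ell)-E_q\bar S.
$$
The Cauchy–Schwarz inequality gives $|E_q(S\ell)|\le C\lambda^{-1}(E_q\ell^2)^{1/2}$. A second use of the variational formula gives $\lambda E_q\bar S\le D_{t+1}+\log E_{\bar q}e^{\lambda\bar S}$. Since $D_{t+1}\le(E_q\ell^2)^{1/2}$, the lemma follows. ∎

### B.5 The Upper Bound in Theorem 3.1

Let $b_*$ be the least integer with $2^{b_*}\ge\Gamma B$, where $\Gamma\ge2^{b_0}$ is a large constant. If $b_*>J$, then $B\ge cd$ and (B.6) suffices. Otherwise take $m'=\lceil C_2\mu(2^{b_*})\rceil$.

Write $2^b=yB$ with $y\ge\Gamma$. By (3.1), $(2s-1)m_n\log B\le\log n$, so
$$
\mu(2^b)=y^{1/2-s}m_n,\qquad b\,\mu(2^b)\le Cy^{1/2-s}(1+\log y)\log n.
$$
For large $\Gamma$, it follows that $m'\le m$, that the bound in Lemma B.1 is at most $n^{-1/10}$, and that
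$$
n^{-1/20}\le\exp\{-C_3b\mu(2^b)\}\le e^{-d}\qquad(b_*\le b\le J).
$$
By Markov's inequality, Lemma B.3 applies to $\Pi'=\hat\Pi$ for all these $b$, except on an event of probability at most $e^{-d}$. The loss is bounded, so this event contributes at most $Ce^{-d}\le C/N$. We now condition on training data outside it.

For $t\le N+1$, let $\ell_t=\log(q_t^\Pi/q_t^{\bar\Pi})$ and $A_b=\{\ell_t>(C_1+2)2^b\}$. The weight of $\hat\Pi_b$ in $\bar\Pi$ is at least $2^{-b}$, so
$$
q_t^{\hat\Pi_b}(A_b)\le2^bq_t^{\bar\Pi}(A_b)\le e^{-(C_1+1)2^b}.
$$
Lemma B.3 then gives $q_t^\Pi(A_b)\le2\exp(-2^{b-1})$ for $b_*\le b\le J$. In addition, $\ell_t\le CN$ everywhere, and $q_t^\Pi(\ell_t<-x)\le e^{-x}$ for $x>0$. Summing over dyadic ranges,
$$
\int\ell_t^2\,q_t^\Pi\le C4^{b_*}+C\sum_b4^be^{-2^{b-1}}+CN^2e^{-2^{J-1}}\le CB^2.
$$
Lemma B.4 now bounds the regret at each $t\in[N/2,N]$ by $CB\sqrt d/N$. By the chain rule, the sum of the regrets over $t\le N$ is at most $D(q_{N+1}^\Pi\|q_{N+1}^{\bar\Pi})\le CB$. Their average over $(N-H,N]$ is therefore at most
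$$
CB\min\Big(\frac{\sqrt d}N,\frac1H\Big)\le\frac{2CB}{H+N/\sqrt d}.
$$
Together with (B.6), this proves the theorem. ∎

### B.6 Proof of Proposition 3.1

Use the estimate $p_N^{\hat\Pi}$ with $m'=m$. Both predictive densities take values in $[1/M,M]$, so
$$
\mathrm{Reg}_N(p_N^{\hat\Pi},\Pi)\le CE\|p_N^\Pi-p_N^{\hat\Pi}\|_1\le2CE\|q_{N+1}^\Pi-q_{N+1}^{\hat\Pi}\|_1.
$$
If $m>N$, this tends to zero uniformly in $\Pi$ by Lemma B.1. Otherwise put $L=c'm^2/N$ with $c'$ small. We may assume $L\ge1$, since the regret is bounded.

Choose a fixed finite set $\mathcal G\subset\mathcal P$ that approximates every $p\in\mathcal P$ to within $\delta a_j/2$ in all coefficients of levels $j\le b_0$. Estimate these finitely many coefficients from $\lfloor m/2\rfloor$ observations of $p$. Let $\hat g$ be the nearest element of $\mathcal G$ in the maximum norm with weights $1/a_j$. By Hoeffding's inequality, $p-\hat g\in\mathcal H_0$ except with probability $Ce^{-cm}$. The function $\chi_g(p)=P_p(\hat g=g)$ is a polynomial of degree at most $m/2$.

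Fix a Borel set $A$, and let $F_g$ be given by Lemma B.2 with $b=0$. Its degree is at most $r=C\sqrt{c'}\,m$. For every $p\in\mathcal P$ and $|y|\le\delta$, we have $y(p-g)\in\mathcal H_0$, and hence $|F_g\{y(p-g)\}|\le2$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|F_g(p-g)|\le2(2/\delta)^r$.

For small $c'$, the polynomial $\sum_g\chi_g(p)F_g(p-g)$ therefore has degree at most $m$. Uniformly on $\mathcal P$, it differs from $\int_Ap^{\otimes(N+1)}$ by at most
$$
e^{-L}+Ce^{-cm}(2/\delta)^r\le Ce^{-L}.
$$
Its size is bounded by a number $C_N$ that does not depend on $A$. By (B.1),
$$
\|q_{N+1}^\Pi-q_{N+1}^{\hat\Pi}\|_1\le Ce^{-L}+2C_N\|q_m^\Pi-q_m^{\hat\Pi}\|_1.
$$
Let $n\to\infty$ and apply Lemma B.1. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* 24.

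Axelrod, B., S. Garg, Y. Han, V. Sharan, and G. Valiant (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. *International Conference on Machine Learning*.

Bergenstråhle, L., S. Yeung-Levy, and E. Lundberg (2026). Overlap matching: Learning to measure information from grouped observations. arXiv:2612.20361.

Chen, J. and Y. Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.

Kneip, A. and K. J. Utikal (2001). Inference for density families using functional principal component analysis. *Journal of the American Statistical Association* 96.

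Knill, E., R. Laflamme, and L. Viola (2000). Theory of quantum error correction for general noise. *Physical Review Letters* 84.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14.

Lee, J. and E. H. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Li, J., Y. Rabani, L. J. Schulman, and C. Swamy (2015). Learning arbitrary statistical mixtures of discrete distributions. *ACM Symposium on Theory of Computing*.

Petersen, A. and H.-G. Müller (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Annals of Statistics* 44.

Polyanskiy, Y., H. V. Poor, and S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56.

Qiu, J., X. Dai, and Z. Zhu (2020). Nonparametric estimation of repeated densities with heterogeneous sample sizes. arXiv:2012.10009.

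Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* 1.

Tian, K., W. Kong, and G. Valiant (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*.

Tverberg, H. (1966). A generalization of Radon's theorem. *Journal of the London Mathematical Society* 41.

Vinayak, R. K., W. Kong, G. Valiant, and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *International Conference on Machine Learning*.

Wu, Y. and P. Yang (2020). Polynomial methods in statistical inference: Theory and practice. *Foundations and Trends in Communications and Information Theory* 17.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
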